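# Minimum Cost Feedback Selection Parameterized by Width: An Efficient Approximation Scheme for Structurally Cyclic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a minimum cost set of feedback edges that leaves a structured system with no structurally fixed modes. Moothedath, Chaporkar and Belur treated systems whose strongly connected components form a line, and left the approximation of general systems open. We approach general systems through their *width* $w$, the largest number of strongly connected components of the state digraph none of which reaches another. A line has width one. We give a deterministic algorithm whose running time is a doubly exponential function of $w$ and $1/\epsilon$ times a fixed polynomial. Its ratio is $1+\epsilon$ when the state bipartite graph has a perfect matching (the structurally cyclic case) and $2+\epsilon$ otherwise. With costs written in binary, exact optimization is W[1]-hard in $w$, even for structurally cyclic systems. For every fixed $\eta>0$, we also give a randomized polynomial time algorithm with ratio $O(w^\eta)$ for all systems.

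## I. Introduction

Let $\bar A\in\{0,\star\}^{n\times n}$, $\bar B\in\{0,\star\}^{n\times m}$ and $\bar C\in\{0,\star\}^{p\times n}$ prescribe the zero entries of a system $\dot x=Ax+Bu$, $y=Cx$. Real matrices having these zeros form a *numerical realization*. A matrix $\bar K\in\{0,\star\}^{m\times p}$ prescribes the zeros of a feedback gain in the same way. Feeding output $j$ to input $i$ costs $P_{ij}$, which is a nonnegative rational or $\infty$. We write $P(\bar K)=\sum_{\bar K_{ij}=\star}P_{ij}$.

**Definition 1.** The system $(\bar A,\bar B,\bar C,\bar K)$ has no *structurally fixed modes* (SFMs) if, for some numerical realization, no eigenvalue is common to all matrices $A+BKC$ in which $K$ has the zeros of $\bar K$.

Absence of fixed modes is the criterion for arbitrary pole placement by dynamic feedback with the given pattern [2]. Let $\mathcal K_s$ be the set of all $\bar K$ that leave no SFMs.

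**Problem 1.** Given $(\bar A,\bar B,\bar C)$ and $P$, minimize $P(\bar K)$ over $\bar K\in\mathcal K_s$.

We denote the optimum by $p^\star$ and assume that it is finite, which can be checked in polynomial time. The bit length of the input is denoted by $L$.

Moothedath, Chaporkar and Belur [1] showed that Problem 1 contains set cover. They then considered systems in which the strongly connected components (SCCs) of the state digraph lie on one directed path. For these they gave an optimal algorithm if the system is *structurally cyclic*, meaning that its state bipartite graph has a perfect matching, and a 2-approximation otherwise. They asked for a good approximation algorithm for general systems. The following parameter separates their easy instances from their hard ones.

**Definition 2.** The *width* $w$ of a structured system is the largest number of SCCs of its state digraph such that no directed path leads from one of them to another.

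The systems solved in [1] are exactly those of width one. The hard instances of [1] have width $n-1$. Our main result extends both guarantees of [1], up to $\epsilon$, to every width. The width affects only a multiplicative factor in the running time.

**Theorem 1.** There is a deterministic algorithm that, given an instance of Problem 1 of width $w$ and a rational $\epsilon\in(0,1]$, runs in time $2^{2^{O(w^5/\epsilon^3)}}L^{O(1)}$ and returns $\bar K\in\mathcal K_s$ such that

1. $P(\bar K)\le(1+\epsilon)p^\star$ if the system is structurally cyclic;
2. $P(\bar K)\le(2+\epsilon)p^\star$ otherwise.

The exponent of $L$ is an absolute constant. Inputs and outputs need not be dedicated, and any set of feedback edges may be forbidden.

Our lower bounds assume FPT $\ne$ W[1]. This says that the existence of a $k$-clique cannot be decided in time $f(k)L^{O(1)}$ for any computable $f$.

**Theorem 2.** Assume FPT $\ne$ W[1]. The following hold even for structurally cyclic systems.

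1. With costs written in binary, Problem 1 cannot be solved exactly in time $f(w)L^{O(1)}$ for any computable $f$.
2. No deterministic polynomial time algorithm has ratio $w^{o(1)}$, where the $o(1)$ term tends to zero at a computable rate.

Part 2 follows directly from a recent theorem on directed Steiner trees [20]. It leaves room for any fixed power of $w$, and we attain this.

**Theorem 3.** For every fixed $\eta>0$ there is a randomized polynomial time algorithm that, on any instance of Problem 1, returns with probability at least $1/2$ a matrix $\bar K\in\mathcal K_s$ of cost $O(w^\eta)\,p^\star$.

The difficulty in Theorem 1 is as follows. The SCCs split into $w$ chains, and each SCC of the closed-loop system occupies an interval of each chain. Guessing where these intervals end takes time $n^{\Theta(w)}$. We show that most endpoints need not be found. Either an unknown endpoint is located by one of a few computable positions, or the solution can be rearranged, within the same budget, so that some adjacent intervals overlap. The overlaps merge closed-loop SCCs, and the unknown endpoints then no longer matter.

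Section II gives preliminaries and related work, and Section III proves Theorem 2. Sections IV and V prove Theorems 1 and 3. Section VI illustrates the rearrangement, and Section VII concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The state digraph $\mathcal D(\bar A)$ has an arc $x_j\to x_i$ when $\bar A_{ij}=\star$. The state bipartite graph joins row $i$ to column $j$ in the same case. The closed-loop digraph also has the arcs $u_j\to x_i$, $x_j\to y_i$ and $y_j\to u_i$ for the $\star$ entries $(i,j)$ of $\bar B$, $\bar C$ and $\bar K$, respectively. Arcs of the last kind are feedback edges.

**Proposition 1** ([3]). $\bar K\in\mathcal K_s$ if and only if, in the closed-loop digraph,

- (a) every state lies in an SCC that contains a feedback edge, and
- (b) some family of vertex-disjoint cycles contains all the states.

**Proposition 2** ([1], [4]). A minimum cost set of feedback edges satisfying (b) can be computed in polynomial time by bipartite matching. For a structurally cyclic system the empty set satisfies (b).

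Let $\tau\le p^\star$ be the minimum cost of satisfying (a). Adding edges preserves both conditions. Hence, as in [1], an $\alpha$-approximation for $\tau$ gives ratio $\alpha$ for structurally cyclic systems and ratio $\alpha+1$ in general. We therefore concentrate on (a).

Call the SCCs of $\mathcal D(\bar A)$ *terminals*, and let $T$ be the set of terminals. Call feedback edges of finite cost *links*. Start with the closed-loop digraph containing all links, and replace each terminal $t$ by a single arc $t^-\to t^+$. Arcs that entered $t$ now enter $t^-$, and arcs that left $t$ now leave $t^+$. Denote the result by $G$. Links keep their costs, and all other arcs cost zero.

For a link set $F$, let $c(F)$ be its cost, and let $G_F$ be $G$ without the links outside $F$. We say that $F$ *covers* $t$ if the arc $t^-\to t^+$ lies on a cycle of $G_F$. Since $G_\emptyset$ is acyclic, (a) says exactly that $F$ covers $T$.

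A *component* of $F$ is an SCC of $G_F$ with more than one vertex. It contains $t^-$ if and only if it contains $t^+$, so we also treat it as a set of terminals. The cost $c(Q)$ of a component $Q$ is the total cost of its links. The components of an optimal cover partition $T$, and their costs sum to $\tau$.

By Dilworth's theorem [5] and bipartite matching, we can partition $T$ in polynomial time into *chains* $T_1,\dots,T_w$, each linearly ordered by reachability $\preceq$. We use the following fact repeatedly:

$$\text{if } s\preceq t \text{ in a chain, then } G_\emptyset \text{ has an } s^-\text{–}t^+ \text{ path through all its terminals between } s \text{ and } t. \tag{1}$$

A *run* of a linearly ordered set is a set of consecutive elements. The *extremes* of $S\subseteq T$ are the first and last elements of the nonempty sets $S\cap T_i$, so there are at most $2w$ of them.

Let $\operatorname{dist}$ denote shortest path cost in $G$. Diameters refer to the round-trip metric
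$$d(s,t)=\operatorname{dist}(s^-,t^-)+\operatorname{dist}(t^-,s^-),$$
which may take the value $\infty$. For $S$ contained in one chain, let $\kappa(S)$ be the minimum cost of covering $S$. The function $\kappa$ is monotone and subadditive.

**Lemma 1.**

1. A component that contains the extremes of $S$ contains $S$. In particular, a component meets each chain in a run.
2. A component $Q$ has diameter at most $2c(Q)$.
3. If $s\preceq s'\preceq t'\preceq t$ in a chain, then $d(s',t')\le d(s,t)$.
4. The value $\kappa(S)$ and a cover attaining it are computable in polynomial time.

*Proof.* Part 1 follows from (1). Part 2 holds because $Q$ is strongly connected. Part 3 holds because moving forward along a chain is free.

For part 4, the components of an optimal cover split $S$ into runs and have disjoint link sets. So $\kappa(S)$ is the least cost of a partition of $S$ into runs, where the run from $a$ to $b$ costs $\operatorname{dist}(b^+,a^-)$. A dynamic program over prefixes, as in [1], finds this partition. ∎

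In Sections IV and V we assume that link costs are positive integers. This loses only a factor $1+\epsilon$. Indeed, first clear denominators. If the free links cover $T$, there is nothing to do. Otherwise $\tau\ge1$, and we replace each cost $c$ by $\lceil mp/\epsilon\rceil c+1$.

### B. Related Work

Feedback selection with costs goes back to [6], whose method is not polynomial. For structurally cyclic systems with dedicated inputs and outputs, the uniform cost problem is solved in [7]. For that class with general costs, [8] gives an approximation algorithm whose running time depends on the number of cycles. It also gives a logarithmic ratio under a back-edge restriction on the links, and an exact algorithm for hierarchical networks. We know of no earlier guarantee in terms of width beyond the case $w=1$ in [1].

The closest network design problem asks for a cheapest strongly connected subgraph containing $k$ given vertices. It is solvable in time $n^{O(k)}$ [9] and is W[1]-hard [10]. In time $f(k)n^{O(1)}$, the standard method of combining an in-tree and an out-tree gives ratio 2; see [11]. Theorem 1 avoids this loss. It also allows an unbounded number of terminals and of closed-loop SCCs.

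Several of our tools are established ones.

- Embedding tree-like patterns by dynamic programming is used for directed Steiner problems in [12], [13]. Lemma 2 is close in spirit to the structural argument in [13].
- Lemma 5 is a padded decomposition in the style of [14], and our choice of scales uses shifting [15].
- Theorem 3 uses junction trees [16], multiplicative weights [17], and the idea behind quasi-uniform sampling [18], [19].

Our main contributions are the following.

- A rearrangement argument and a bounded search based on it (Lemmas 3 and 4), which yield the approximation scheme.
- A W[1]-hardness proof showing that, for binary costs, the scheme cannot be made exact.
- A polynomial time guarantee for all systems that depends only on the width.

## III. Hardness Results

Every state in this section has a self-loop. The systems are therefore structurally cyclic, and only condition (a) matters.

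*Proof of Theorem 2, part 1.* We reduce from Multicolored Clique, which is W[1]-hard [21]. The input graph has $k\ge2$ vertex classes, each numbered $1,\dots,\nu$, and we seek a clique with one vertex in each class. We may assume that every two classes are joined by an edge.

Introduce a variable for each class, whose values are the vertices of that class. Introduce also a variable for each pair of classes, whose values are the edges between them. There are $\gamma=k+\binom k2$ variables.

For each class and each pair containing it, introduce a constraint $z$ on the two corresponding variables. A value $v$ of either variable has a *coordinate* $\pi_z(v)\in\{1,\dots,\nu\}$, namely its vertex in that class. A clique is the same as an assignment under which the two coordinates of every constraint agree.

For each constraint $z$ and each of its two variables $g$, create a path of states
$$x_{z,g,1}\to\dots\to x_{z,g,\nu+1}.$$
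The width is $2k(k-1)$. Put $\Lambda(\pi)=\sum_{r=1}^{\pi}2^{\nu-r}$ and $M=(\gamma+2)k2^\nu$. There are two kinds of links, each with its own input and output. All other feedback edges are forbidden.

- *Rung* $(z,r)$, for $r\le\nu$, senses and actuates the $r$th state of both paths of $z$. It costs $2\cdot2^{\nu-r}$.
- *Value link* $(g,v)$ senses $x_{z,g,\nu+1}$ and actuates $x_{z,g,\pi_z(v)+1}$ for every $z$ involving $g$. It costs $M-\sum_z\Lambda(\pi_z(v))$, where the sum is over these $z$.

The construction takes polynomial time. We claim that $p^\star\le\gamma M$ if and only if a clique exists.

Given a clique, choose its value links. For each constraint with common coordinate $\pi$, also choose rungs $1,\dots,\pi$. This covers all states at cost $\gamma M$.

Conversely, let $F$ be a cover of cost at most $\gamma M$. The last state of a path is sensed only by value links of its variable, so $F$ has a value link for every variable. It has exactly one for each, since $(\gamma+1)(M-k2^\nu)>\gamma M$. Discard the inputs and outputs of unselected links, which lie on no cycle.

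Consider a constraint with coordinates $\pi\le\pi'$. For $0\le r\le\pi$, let $X_r$ consist of the first $r$ states of both paths, together with the inputs and outputs of the selected rungs among $1,\dots,r$. No arc enters $X_r$. So a cycle that meets $X_r$ stays inside it.

Let $1\le r\le\min(\pi+1,\pi')$, and take the $r$th state on the path with coordinate $\pi'$. A cycle through this state avoids $X_{r-1}$. Unless it is the self-loop, it must therefore enter the state from rung $r$. Thus all these rungs belong to $F$.

If $\pi=\pi'$, they cost $\Lambda(\pi)+\Lambda(\pi')$. If $\pi<\pi'$, they cost
$$2\Lambda(\pi)+2^{\nu-\pi}>\Lambda(\pi)+\Lambda(\pi').$$
Summing over the constraints gives $c(F)\ge\gamma M$, with equality only if all coordinates agree. ∎

**Proposition 3** ([20, Theorem 1.3]). Consider Directed Steiner Tree on layered acyclic graphs with $n$ vertices, with all required vertices in the last layer. A deterministic polynomial time algorithm with ratio $n^{o(1)}$, where the $o(1)$ term tends to zero at a computable rate, implies FPT $=$ W[1].

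*Proof of Theorem 2, part 2.* For each vertex of such a graph, create a state with a dedicated input and output. The only state arcs are self-loops, so $w=n$. Turn each arc of the graph into a link of the same cost. Add a free link from each required vertex to the root, and a free link from every other vertex to itself.

With all free links selected, a required vertex is covered exactly when the selected graph arcs contain a path to it from the root. Covers and Steiner trees therefore convert into one another without increasing cost. Apply Proposition 3. ∎

## IV. Systems of Small Width

We first treat solutions with a bounded number of expensive components. We then reduce the general case to this one by clustering.

### A. Patterns

**Lemma 2.** Let $H$ be a directed multigraph, and let $E_0$ be a set of arcs, each lying on a directed cycle. Then $H$ has a subgraph $H'$ containing $E_0$ such that every weak component of $H'$ is strongly connected and $H'-E_0$ is a forest when directions are ignored.

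*Proof.* Start with all vertices and no arcs, and maintain the two structural properties. While some $e\in E_0$ is missing, contract the current weak components.

If $e$ becomes a loop, add it. Otherwise the contracted graph has a simple directed path from the head of $e$ to its tail, and we add $e$ and the arcs of this path. The components on the path merge into one strongly connected component. The path visits distinct components, so every new undirected cycle uses $e$. ∎

Fix $Z\subseteq T$, and number the terminals of $Z_i=Z\cap T_i$ in order as $1,\dots,n_i$. A *cut* of $Z_i$ is a position $x\in\{0,\dots,n_i\}$, thought of as lying between terminals $x$ and $x+1$. We write $(x,x']$ for the run $\{x+1,\dots,x'\}$.

**Definition 3.** A *pattern* is an oriented forest in which some nodes are *pinned* to vertices of $G$. Each arc is either *real*, and carries a budget, or *virtual*, and carries a chain index. An *embedding* is a map $\varphi$ from the nodes to the vertices of $G$, not necessarily injective, such that:

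- (E1) $\varphi$ respects the pins;
- (E2) for each real arc $(u,v)$, $\operatorname{dist}(\varphi(u),\varphi(v))$ is at most its budget;
- (E3) for each virtual arc $(u,v)$ of index $i$, we have $\varphi(u)=s^-$ and $\varphi(v)=t^+$ for some $s\preceq t$ in $Z_i$.

Each condition involves one node or two adjacent nodes. So dynamic programming from the leaves finds an embedding in polynomial time if one exists. This remains true if the image of one more node is prescribed.

An embedding gives a link set $F$, consisting of the links on a shortest path for each real arc. Its cost is at most the total budget. By (E2), (E3) and (1), $\varphi(u)$ reaches $\varphi(v)$ in $G_F$ for *every* arc $(u,v)$ of the pattern.

Delete a virtual arc $(u,v)$ of index $i$.

- Let $s$ be the first terminal of $Z_i$ such that the tree containing $u$ has an embedding with $\varphi(u)=s^-$.
- Let $t$ be the last terminal of $Z_i$ such that the tree containing $v$ has an embedding with $\varphi(v)=t^+$.

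The cuts $s-1$ and $t$, when they exist, are the *limit cuts* of the arc. They are computable in polynomial time.

**Lemma 3 (rearrangement).** Let $\varphi_0$ satisfy (E1) and (E2). Suppose that for each virtual arc $(u,v)$ there are cuts $\alpha\le\beta$ of its chain such that
$$\varphi_0(u)=(\beta+1)^-,\qquad \varphi_0(v)=\alpha^+,$$
and no limit cut of the arc lies in $[\alpha,\beta]$. Then the pattern has an embedding.

*Proof.* Root each tree. Let $r$ be a root or the lower end of a virtual arc. We show by induction from the leaves that the subtree at $r$ has an embedding that maps $r$ to $\varphi_0(r)$.

Use $\varphi_0$ on all nodes joined to $r$ by real arcs alone. Consider a virtual arc $(u,v)$ hanging below these nodes, with range $[\alpha,\beta]$.

Suppose its lower end is $u$. By induction, the subtree at $u$ has an embedding with $u\mapsto(\beta+1)^-$. Hence the limit cut $s-1$ exists and is at most $\beta$. It is not in $[\alpha,\beta]$, so $s\le\alpha$. Embed the subtree with $u\mapsto s^-$. Since $v\mapsto\alpha^+$, (E3) holds.

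Suppose instead that the lower end is $v$. Induction gives $t\ge\alpha$, and hence $t\ge\beta+1$. Embed the subtree with $v\mapsto t^+$. Since $u\mapsto(\beta+1)^-$, (E3) holds again.

The hanging subtrees are disjoint, so these choices combine into one embedding. ∎

### B. Solutions with Few Components

**Lemma 4.** Given $Z\subseteq T$, integers $k,N\ge1$ and a rational $\delta>0$, a list $\mathcal L$ of link sets with the following property can be computed in $(2kwN)^{O(k^2w^2)}$ times polynomial time.

Let $F^*$ be a link set with $c(F^*)\le N\delta$. Let $Y$ be the union of $k'$ of its components, where $1\le k'\le k$. Suppose that every run of every $Z_i$ that avoids $Y$ splits into at most $N$ runs with $\kappa\le\delta$. Then some $F\in\mathcal L$ covers $Z\cap Y$ and satisfies
$$c(F)\le c(F^*)+12k'w\delta .$$

The algorithm maintains a set $\mathcal A$ of cuts, called *anchors*. From an anchor $x_0$, define $x_1,\dots,x_N$ by letting $x_{r+1}\ge x_r$ be the largest cut with $\kappa((x_r,x_{r+1}])\le\delta$. Do the same to the left. The cuts so obtained, including the anchors, are the *marks*. The runs between successive cuts of one sequence are the *steps*. Put $h=2kw$.

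> **Algorithm 1: Search$(\mathcal A,j)$**
>
> The first call has $j=0$, and its anchors are the cuts $0$ and $n_i$ of every $Z_i$.
>
> 1. Compute the marks and steps of $\mathcal A$.
> 2. Enumerate all patterns, including the empty one, with at most $4h$ nodes, budgets in $\{0,\delta,\dots,N\delta\}$, and pins $t^\pm$ where $t$ is next to a mark. Compute their limit cuts.
> 3. For each pattern that has an embedding, take the link set of one embedding. For every choice of at most $2h$ steps, add to $\mathcal L$ the union of this link set with optimal covers of those steps.
> 4. If $j<h$, call Search$(\mathcal A\cup\{x\},j+1)$ for every mark and every limit cut $x$.

*Proof of Lemma 4.* A call has $O(hN)$ marks and steps. It examines $(hN)^{O(h)}$ patterns and choices, and the recursion depth is $h$. This gives the time bound.

*Choosing a call.* Each of the $k'$ components meets $Z_i$ in a run. Call the nonempty ones *blocks*. A *gap* is a range of cuts $[\alpha,\beta]$ such that $(\alpha,\beta]$ is the part of $Z_i$ before the first block, between two consecutive blocks, or after the last block. This part may be empty, in which case $\alpha=\beta$. A chain without blocks has the single gap $[0,n_i]$.

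The gaps are disjoint sets of cuts, and there are at most $(k'+1)w\le h':=2k'w$ of them. Call a gap *anchored* if it contains an anchor, and *free* otherwise. The first and last gaps of each chain are always anchored.

Follow the recursion, adding a cut in a free gap whenever one is offered. Each such move reduces the number of free gaps. So within depth $h$ we reach a call in which

$$\text{no mark and no limit cut lies in a free gap.} \tag{2}$$

We show that this call produces the required set.

*Reducing to cells.* Let $[\alpha,\beta]$ be an anchored gap, and fix an anchor $x_0$ in it. The run $(x_0,\beta]$ splits into at most $N$ runs with $\kappa\le\delta$. Since $\kappa$ is monotone, the greedy sequence never falls behind this splitting, so $x_N\ge\beta$.

Let the *right mark* of the gap be the first $x_r\ge\beta$. Then $(\beta,x_r]$ is empty or lies in one step. Define the *left mark* symmetrically. These give at most $2h'$ steps in all, and we buy them at a cost of at most $2h'\delta$.

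Take two successive anchored gaps of a chain. Let $x$ be the right mark of the first, and $x'$ the left mark of the second. If $x<x'$, call $(x,x']$ a *cell*. Every terminal of $Z\cap Y$ lies in a purchased step or in a cell, so it remains to cover the cells.

The first and last terminals of a cell lie in blocks. Otherwise $x$ or $x'$ would lie in a free gap, contrary to (2). Thus a cell meets a sequence of consecutive blocks, separated by free gaps.

*Extracting a pattern.* Add two kinds of arcs to $G_{F^*}$.

- For each cell, with first terminal $a$ and last terminal $b$, add a *demand arc* $a^-\to b^+$.
- For each gap $[\alpha,\beta]$ between consecutive blocks meeting a cell, add a *virtual arc* $(\beta+1)^-\to\alpha^+$.

There are at most $h'$ new arcs, because cells can be charged to anchored gaps and virtual arcs to free gaps. Each block lies in an SCC of $G_{F^*}$, and the virtual arcs lead from a block to the preceding one. So $b^+$ reaches $a^-$, and every demand arc lies on a cycle.

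Apply Lemma 2 with the demand arcs as $E_0$, and discard isolated vertices of the resulting graph $H'$. Call the ends of its demand and virtual arcs *special*. There are at most $2h'$ special vertices. Every other vertex has an incoming and an outgoing arc in the forest $H'-E_0$. In particular, all leaves are special.

Suppress the nonspecial vertices of degree two. The resulting forest has at most $4h'$ nodes and at most $4h'$ arcs. Its nonvirtual arcs represent arc-disjoint directed paths of $G_{F^*}$. Make them real arcs, with budgets equal to the path costs rounded up to multiples of $\delta$. Pin the ends of the demand arcs to themselves. This pattern is enumerated in Step 2, and its total budget is at most $c(F^*)+4h'\delta$.

*Rearranging.* Map every node to the vertex it came from. By (2), this map satisfies the hypotheses of Lemma 3, so the pattern has an embedding. Let $F$ be the link set of the embedding chosen in Step 3.

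Every arc of the pattern maps to a walk in $G_F$. By (1) and the pins, every demand arc maps to a path through all terminals of its cell. Each demand arc lies on a directed cycle of $H'$, and this cycle maps to a closed walk in $G_F$. Hence $F$ covers every cell. With the purchased steps, the cost is at most $c(F^*)+6h'\delta=c(F^*)+12k'w\delta$. ∎

### C. Clustering the Terminals

**Lemma 5.** Let $q\ge1$ be an integer and $\rho>0$. For each *seed* $(r,s)\in\{1,\dots,q\}^2$, one can compute in polynomial time a partition of $T$ into parts of diameter at most $5q^2\rho$, such that the following holds. Every set $S$ of diameter at most $\rho$ meets at most $2w$ parts for each seed. It meets more than one part for at most a fraction $(w+1)/q$ of the seeds.

*Proof.* Put $D=(2q+1)\rho$. Divide each chain greedily, from the left, into maximal runs of diameter at most $D$. Call them *segments* and number them consecutively.

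Break the chain after segment $\nu$ if $\nu\equiv s\pmod q$, or if its last terminal is at distance more than $D$ from the next terminal. Each resulting *piece* has at most $q$ segments and diameter at most $(2q-1)D$.

For each terminal $t$ and each $i$, fix a nearest terminal $\pi_i(t)\in T_i$. Let $i(t)$ be the first $i$ with $d(t,T_i)\le r\rho$. It exists because $t$ lies in a chain. Group the terminals by the piece containing $\pi_{i(t)}(t)$. Each part has diameter at most $(2q-1)D+2q\rho\le5q^2\rho$.

The terminals of $S$ with $i(t)=i$ project to a set of diameter at most $D$. This set lies within two consecutive segments. Otherwise, by Lemma 1(3), a segment in between could have been extended. Hence $S$ meets at most $2w$ parts.

If the projection meets two segments, Lemma 1(3) also shows that the distance across their boundary is at most $D$. So only one value of $s$ separates them.

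Finally, for each $i$, the numbers $d(t,T_i)$ with $t\in S$ are all infinite or differ by at most $\rho$. The test $d(t,T_i)\le r\rho$ therefore splits $S$ for at most one $r$. So $i(t)$ is constant on $S$ for all but $w$ values of $r$. For each remaining $r$, at most one $s$ splits $S$. ∎

Set
$$q=\left\lceil \frac{2w(w+1)}{\epsilon}\right\rceil,\quad \Gamma=16q^2,\quad R=\left\lceil\frac{6w\Gamma}{\epsilon}\right\rceil,\quad k=3w\Gamma2^R,\quad N=3w\Gamma k .$$
For a *shift* $z\in\{1,\dots,R\}$, define the scales $\rho_j=2^{jR-z}$ for $j=0,\dots,J$. Here $J$ is the first index for which $\rho_J$ is at least the total cost of all links. Note that $\rho_0<1$ and $2\Gamma\rho_{j-1}\le\rho_j$.

Given a shift and a seed, we build nested partitions into *clusters*. The clusters of level 0 are the single terminals. For $j\ge1$, apply Lemma 5 with $\rho=3\rho_j$, and choose a representative in each cluster of level $j-1$. Unite the clusters whose representatives lie in the same part. They are the *children* of the resulting cluster of level $j$.

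By induction, a cluster of level $j$ has diameter at most
$$15q^2\rho_j+2\Gamma\rho_{j-1}\le\Gamma\rho_j .$$

### D. The Approximation Scheme

> **Algorithm 2**
>
> For every shift and seed, build the clusters and perform Steps 1–3. Return the cheapest result.
>
> 1. For each cluster $U$ of level 0, let $\mathrm{Sol}(U)$ be an optimal cover of $U$.
> 2. For $j=1,\dots,J$ and each cluster $U$ of level $j$, compute the list of Lemma 4 with $Z=U$, $\delta=\rho_{j-1}$ and the above $k,N$. Add the empty set to it. Complete each listed set $F$ by adding $\mathrm{Sol}(V)$ for every child $V$ that $F$ does not fully cover. Let $\mathrm{Sol}(U)$ be the cheapest completed set.
> 3. Take the union of $\mathrm{Sol}(U)$ over the clusters of level $J$.

By construction, $\mathrm{Sol}(U)$ covers $U$.

For the analysis, fix an optimal cover of $T$ and call its components *optimal components*. The *level* of such a component $Q$ is the index $j(Q)\ge1$ with
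$$\rho_{j(Q)-1}<c(Q)\le\rho_{j(Q)}.$$
A cluster of level $j$ is *low* if it meets no optimal component of level above $j$. All clusters of level $J$ are low, and none of level 0 is. For a cluster $U$ of level $j$, let $\mathcal Q(U)$ be the set of optimal components of level $j$ that meet $U$.

**Lemma 6.** If $U$ is a low cluster of level $j$, then
$$c(\mathrm{Sol}(U))\le\sum_{Q\in\mathcal Q(U)}\big(c(Q)+3w\Gamma\rho_{j-1}\big)+\sum_{V\text{ a low child of }U}c(\mathrm{Sol}(V)).$$

*Proof.* A child is low exactly when it meets no member of $\mathcal Q(U)$. If $\mathcal Q(U)$ is empty, the empty set in the list gives the bound. Assume otherwise, and put $\delta=\rho_{j-1}$.

We first show that

$$\text{the optimal components meeting } U \text{ have total cost at most } 3w\Gamma\rho_j=k\delta. \tag{3}$$

Each of them costs at most $\rho_j$, so (3) is clear if there is only one. Otherwise their union $S$ has at least two terminals, and by Lemma 1(2) its diameter is at most $(\Gamma+4)\rho_j$. Join one terminal of $S$ to each extreme of $S$ by a round trip. By Lemma 1(1), this covers $S$ at cost at most $2w(\Gamma+4)\rho_j\le3w\Gamma\rho_j$. We could substitute these round trips for the links of the components in question, so optimality gives (3).

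For $Q\in\mathcal Q(U)$, let $S_Q$ be the union of $Q$ and all children of $U$ that meet $Q$. Join each extreme of $S_Q$ outside $Q$ by a round trip to a terminal of $Q$ in the same child. This costs at most $2w\Gamma\delta$, however many children $Q$ meets.

Let $F^*$ consist of the links of all $Q\in\mathcal Q(U)$ and of all these round trips. By Lemma 1(1), each $S_Q$ lies in one component of $F^*$. Let $Y$ be the union of these components, and let $k'$ be their number.

We check the hypotheses of Lemma 4. Each member of $\mathcal Q(U)$ costs more than $\delta$, so (3) gives $k'\le|\mathcal Q(U)|\le k$. It also gives
$$c(F^*)\le k\delta+2w\Gamma k\delta\le N\delta.$$

A run of $U\cap T_i$ that avoids $Y$ meets only optimal components of level below $j$. They divide it into runs whose $\kappa$ values are each at most $\delta$ and, by (3), sum to at most $k\delta$. Group consecutive runs greedily while the sum of their values stays at most $\delta$. Any two consecutive groups have sum above $\delta$, so there are at most $2k+1\le N$ groups, each with $\kappa\le\delta$.

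Lemma 4 now gives a listed set $F$ that covers $U\cap Y$, and hence every child that is not low. Its cost is at most
$$\sum_{Q\in\mathcal Q(U)}\big(c(Q)+2w\Gamma\delta+12w\delta\big).$$
Since $12\le\Gamma$, completing $F$ gives the bound. ∎

*Proof of Theorem 1.* Let $n_Q$ be the number of clusters of level $j(Q)$ that meet the optimal component $Q$. Applying Lemma 6 from level $J$ downward, the result for a given shift and seed costs at most
$$\sum_Q n_Q\big(c(Q)+3w\Gamma\rho_{j(Q)-1}\big). \tag{4}$$

Fix the shift and a component $Q$, and put $j=j(Q)$. Let $S$ be the set of terminals within distance $\Gamma\rho_{j-1}$ of $Q$. This set does not depend on the seed, and its diameter is at most $2\rho_j+2\Gamma\rho_{j-1}\le3\rho_j$. It contains the representative of every cluster of level $j-1$ that meets $Q$. By Lemma 5, the average of $n_Q$ over the seeds is therefore at most
$$1+2w(w+1)/q\le1+\epsilon.$$

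As the shift varies, $\rho_{j(Q)-1}$ takes $R$ distinct values, all powers of two below $c(Q)$. Their average is at most $2c(Q)/R$. The average of (4) over all shifts and seeds is thus at most
$$(1+\epsilon)\Big(1+\frac{6w\Gamma}{R}\Big)\tau\le(1+\epsilon)^2\tau .$$

Algorithm 2 tries every shift and seed, so its output satisfies this bound. The conversion to positive costs adds one more factor $1+\epsilon$. Running everything with $\epsilon/7$ in place of $\epsilon$ gives a cover of cost at most $(1+\epsilon)\tau$. Propositions 1 and 2 then give both ratios.

There are $q^2R$ choices of shift and seed, each with $L^{O(1)}$ clusters. We have $R=O(w^5/\epsilon^3)$ and $k,N=2^{O(R)}$. The running time follows from Lemma 4. ∎

## V. Systems of Arbitrary Width

We now prove Theorem 3. Consider a digraph with nonnegative arc costs and a list of source–sink pairs. A *junction tree* is the union of an in-tree and an out-tree with a common root. Its *density* is its cost divided by the number of pairs that it connects.

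**Proposition 4** ([16]). For every fixed $\eta>0$, given $k$ pairs, one can find in polynomial time a junction tree whose density is $O(k^\eta)$ times the minimum.

A *column* is a pair $(F,S)$ such that $F$ covers $S$, and $S$ is a union of at most $4w^2$ runs of the chains. Its cost is $c(F)$.

**Lemma 7.** Fix $\eta>0$. There is $\alpha=O(w^{2\eta})$ such that, given nonnegative weights $y$ on $T$ with $y(T)>0$, one can find in polynomial time a column with
$$\frac{c(F)}{y(S)}\le\frac{\alpha\tau}{y(T)}.$$

*Proof.* Some optimal component $Q$ satisfies $c(Q)/y(Q)\le\tau/y(T)$. Guess its heaviest terminal $t$, a power of two $\Delta$ with $c(Q)\le\Delta<2c(Q)$, and a number $W=2^jy(t)$ with $W\le y(Q)<2W$. There are polynomially many guesses, and we return the best column found.

Let $Z$ be the set of terminals $s$ with $\operatorname{dist}(t^+,s^-)\le\Delta$ and $\operatorname{dist}(s^+,t^-)\le\Delta$. Then $Q\subseteq Z$. Each $Z\cap T_i$ is a run, and a closed walk through $t$ covers it at cost at most $2\Delta$. If one of these runs has weight at least $W$, it gives a column of ratio at most $8c(Q)/y(Q)$.

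Otherwise lay each run along a line, giving terminal $s$ a half-open segment of length $y(s)$. Cut the line from the left into half-open *slices* of length $W/(4w)$, and discard the remainder. There are at most $4w^2$ slices in all.

For each slice, let $a$ and $b$ be the first and last terminals that overlap it, and create the pair $(b^+,a^-)$. Repeated pairs can be distinguished by pendant arcs of cost zero. By (1), connecting this pair covers the run from $a$ to $b$.

On each line, $Q$ occupies an interval. These intervals have total length at least $W$, so they contain at least $4w-2w=2w$ whole slices. An in-tree and an out-tree of $Q$ therefore form a junction tree of density at most $c(Q)/w$.

Proposition 4 gives a link set $F$ connecting $\mu\ge1$ pairs, with $c(F)\le O(w^{2\eta})\,\mu\,c(Q)/w$. Let $S$ be the union of their runs. The slices are disjoint, so $y(S)\ge\mu W/(4w)$. Hence $c(F)/y(S)=O(w^{2\eta})\,c(Q)/y(Q)$. ∎

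*Proof of Theorem 3.* We build a fractional cover and round it.

*The fractional cover.* Put $M=\lceil\log_2 2n\rceil$. Choose columns repeatedly by Lemma 7. A terminal that lies in $j$ of the sets $S$ chosen so far has weight $2^{-j}$ if $j<M$, and weight zero otherwise. Stop when all weights vanish. This takes at most $nM$ rounds.

A round of cost $c$ multiplies the total weight by at most $1-c/(2\alpha\tau)$. The total weight starts at no more than $n$ and is at least $2^{-M}$ before the last round. The last round costs at most $\alpha\tau$. So the columns have total cost at most
$$2\alpha\tau\ln(n2^M)+\alpha\tau\le4\alpha\tau M.$$
Give every chosen column mass $1/M$. Each terminal is then covered with mass at least 1, at fractional cost $\Phi\le4\alpha\tau$.

*Dividing the chains.* Let each maximal run of a column inherit the mass and cost of that column. On a given chain, let $t_1$ be the first terminal. Let $t_{j+1}$ be the first terminal after $t_j$ such that the runs containing both have mass below $1/4$. Let $I_j$ extend from $t_j$ up to but excluding $t_{j+1}$, or to the end of the chain if $t_{j+1}$ does not exist. By construction, each $I_j$ is contained in at least $M/4$ columns.

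Call a run *local* to $I_j$ if it meets $I_j$ and contains neither $t_{j-1}$ nor $t_{j+2}$. Runs that meet $I_j$ and contain $t_{j-1}$ also contain $t_j$, so their mass is below $1/4$. The same bound holds for those that contain $t_{j+2}$, since they contain $t_{j+1}$. The local runs therefore cover each terminal of $I_j$ with mass at least $1/2$.

The linear program for covering points by intervals is integral. So $\kappa(I_j)$ is at most twice the fractional cost of the runs local to $I_j$. A run is local to at most three of these sets, and a column has at most $4w^2$ maximal runs. Summing over all chains gives
$$\sum\kappa(I_j)\le24w^2\Phi .$$

*Rounding.* Select each column independently with probability $\min\{1,4\ln(4w^2)/M\}$. Each $I_j$ fails to lie in a selected column with probability at most $1/(4w^2)$. Cover each such $I_j$ optimally by Lemma 1(4). The result covers $T$ at expected cost at most
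$$\big(4\ln(4w^2)+6\big)\Phi=O(w^{3\eta})\,\tau .$$

By Markov's inequality, the cost is at most four times this bound with probability at least $3/4$. If Proposition 4 is implemented with randomization, repetition makes all its calls succeed with probability at least $3/4$. Replace $\eta$ by $\eta/3$ and apply Propositions 1 and 2. ∎

## VI. Illustrative Example

Take two paths of states $a_1\to\dots\to a_9$ and $b_1\to\dots\to b_9$, with a self-loop at every state. The width is two. For $v=1,\dots,8$ there are two links of unit cost, each with its own input and output.

- Link $\ell_v$ senses $a_v,b_{9-v}$ and actuates $a_1,b_1$.
- Link $r_v$ senses $a_9,b_9$ and actuates $a_{v+1},b_{10-v}$.

The optimal cover $F^*=\{\ell_4,r_4\}$ has two components. They abut at cut 4 of the first chain and at cut 5 of the second.

Run Algorithm 1 with $Z=T$ and $\delta=1/2$. In the first call, the only marks are the ends of the chains. Both interior gaps are free, and each chain is one cell.

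The subgraph in Lemma 2 needs only the virtual arc $a_5^-\to a_4^+$. Both demand arcs can close their cycles through $r_4$, this arc, and $\ell_4$. The limit cuts of the arc are 1 and 8, attained by $r_1$ and $\ell_8$. Neither equals 4, so Lemma 3 applies.

One embedding keeps $\ell_4$ and replaces $r_4$ by $r_1$. On the second chain, $\ell_4$ senses $b_5$ and $r_1$ actuates $b_9$, so neither link alone covers $b_6,b_7,b_8$. However, the overlap on the first chain creates the cycle
$$b_1\to\dots\to b_9\xrightarrow{\,r_1\,}a_2\to a_3\to a_4\xrightarrow{\,\ell_4\,}b_1 .$$
All states are covered at the same cost, and neither original boundary had to be found.

If only the links $r_v$ with $v\ge4$ were available, the first limit cut would be 4. The search would then find that boundary and add it as an anchor.

## VII. Conclusion and Future Work

We have given approximation guarantees for minimum cost feedback selection in terms of the width of the system. In time $f(w,\epsilon)L^{O(1)}$, the ratio is $1+\epsilon$ for structurally cyclic systems and $2+\epsilon$ for all systems. Exact optimization with binary costs is W[1]-hard in the width. In randomized polynomial time, every system admits ratio $O(w^\eta)$ for any fixed $\eta>0$.

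The function $f$ is doubly exponential, so Theorem 1 is a complexity result and does not yet give a practical design method. A single exponential bound would be of interest. Our W[1]-hardness proof uses exponentially large costs, and so leaves open whether structurally cyclic systems with unary costs can be solved exactly in time $f(w)L^{O(1)}$. We also leave open whether the factor 2 for general systems can be lowered with a running time of this form.
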